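# Doubly Logarithmic Sample Size Bounds for Sigmoid Nets with Large Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the size of the weights affects the number of examples needed to learn with feedforward nets of standard sigmoid units. For W weights, depth d and weights of magnitude at most β, Haussler (1992) gave a bound of order Wd log(βW) at fixed accuracy, and asked whether any dependence on β is needed. We determine the dependence, up to constant factors, in a range of large β. Let G(W) = (log log W)^{1/2}/(log log log W)² and fix 0 < τ < 1. For large W, depths 4 ≤ d ≤ W^{1−τ}, and log W ≤ log log β ≤ G(W) log W, the worst-case sample complexity for binary outcomes and absolute loss is

Θ((Wd log log β + log(1/δ))/ε²),

provided ε and δ are small and ε ≥ 1/β. In particular, with unrestricted weights, sigmoid nets of each of these depths can have VC dimension Ω(Wd G(W) log W). This exceeds by an unbounded factor what threshold or piecewise linear nets of the same size and depth can have. The order of the sample complexity for unrestricted weights remains open.

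## 1. INTRODUCTION

Haussler (1992, Corollary 3) bounded the sample size needed for learning with a feedforward net in terms of its number of weights W, its depth d, and the Lipschitz bounds of its units. For the standard sigmoid with weights at most β, the bound has order Wd log(βW) at fixed accuracy. It grows without limit with β. Yet the threshold nets obtained by scaling up all the weights need only O(W log W) examples (Baum and Haussler, 1989). Haussler took this as evidence that the Lipschitz term might be unnecessary.

When the depth may grow with W, Koiran and Sontag (1997) showed that sigmoid nets can have VC dimension Ω(W²). Depth alone can account for growth of this kind. Piecewise linear nets attain Ω(Wd log(W/d)), and never exceed O(Wd log W), whatever their weights (Bartlett et al., 2019). For sigmoid nets with unrestricted weights, Karpinski and Macintyre (1997) proved the upper bound O(W⁴). At fixed depth, the largest published lower bounds that we know have order W log W (Maass, 1994). Two questions remain.

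1. With size and depth given, can large weights make a sigmoid net need essentially more examples than a piecewise linear net?
2. If so, at what rate does the sample size grow with β?

We answer the first question for depths from 4 to W^{1−τ}. We answer the second in a range of β that reaches beyond the point at which the two kinds of net separate.

### 1.1. Summary and Discussion of the Results

Throughout, let

G(W) = (log log W)^{1/2} / (log log log W)².

Theorem 1 shows that a sigmoid net with inputs in [0,1] and weights at most β is uniformly ε-close to a class of pseudo dimension O(Wd log(W log(β/ε))). Thus log β can be replaced by log log β, while the dependence on depth stays linear.

Theorem 3 shows that this term cannot be removed. For large W, 4 ≤ d ≤ W^{1−τ} and β ≥ 2^W, some architecture shatters

Ω(Wd · min{log log β, G(W) log W})

points, with outputs within 1/β of the prescribed labels. Theorem 4 combines these results into matching sample size bounds.

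Taking log log β = G(W) log W answers the first question, already with three hidden layers. The very large weights are essential. By Theorem 1, a set of this size cannot be shattered with constant margin by any sigmoid architecture of bounded depth with O(W) weights of magnitude 2^{W^{O(1)}}.

The factor G(W) grows very slowly, so the separation is purely asymptotic. It shows that the order W log W suggested by threshold nets is not the correct worst-case order for sigmoid nets.

### 1.2. Overview of Methods Used

For the upper bound we replace the sigmoid by a single rational function. Approximations of this kind go back to Newman (1964). They were applied to circuits by Paturi and Saks (1994) and by Siu et al. (1994). The resulting net is rational in its weights, so the bound of Goldberg and Jerrum (1995) applies.

For the lower bound we store many bits in each weight and read them back, as in Bartlett et al. (1998). A piecewise polynomial net of bounded depth and size s can read only O(log s) bits from one real number. To read more, we use the exponential sum

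f_n(u) = Σ_{0 ≤ a < 2ⁿ} (−1)^a exp(8au − 4a²). (1)

This function changes sign 2ⁿ − 1 times, yet it has a formula of bounded depth and size 2^{o(n)}.

The existence of such a formula is due to Frijio (2026), who proved the size bound 2^{O(n/(log n)^{1/4})} in disproving the τ-conjecture for Newton polygons. His paper draws on a subexponential algorithm for 3-SAT (Claude, 2026), which we know only through his account. Related circuits of size 2^{O(n/√log n)} appear in arXiv:2612.34699.

We give a self-contained proof with size 2^{O(n(log log n)²/√log n)}, together with the coefficient bounds that our application needs. We take from Frijio the encoding of a² by interpolation on a complete graph, and the plan of merging its vertices. In place of his separation identity, we interpolate a parity function near its typical values. This last idea comes from the work of Alman and Williams (2017) on matrix rigidity, and our use of it may overlap with the 3-SAT work. The contribution we claim is the determination of the sample complexity.

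### 1.3. Organization of the Paper

Section 2 fixes the model and states the known results we use. Section 3 proves the upper bound. Section 4 constructs the formula for (1). Section 5 turns it into a net and derives the sample size bounds. Two elementary estimates are proved in the Appendix.

### 1.4. Notational Conventions

We write log and ln for logarithms to bases 2 and e. The sigmoid is σ(z) = 1/(1 + e^{−z}). For α ∈ ℕ^m, |α| is the sum of its coordinates. An *exponential sum* is a finite sum Σ c_i exp(λ_i u) with real coefficients c_i and real exponents λ_i. Implied constants are absolute, except that in Theorems 3 and 4 they may depend on τ.

## 2. SIGMOID NETS AND THEIR SAMPLE COMPLEXITY

An *architecture* 𝒜 is a directed acyclic graph with input units, computation units and one output unit. Inputs lie in [0,1]. Each computation unit applies σ to an affine combination of its incoming activations. The *size* of 𝒜 is its total number of weights and biases. Its *depth* is the length of its longest path.

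Let ℋ(𝒜, β) be the class of functions obtained when all weights and biases have magnitude at most β. This class *shatters S to within η* if, for every labeling b: S → {0,1}, it contains an h with |h(x) − b(x)| ≤ η for all x ∈ S.

We use Haussler's model with outcomes y ∈ {0,1}, actions a ∈ [0,1] and loss |a − y|. For every distribution on examples, the learner must return, with probability at least 1 − δ, a rule whose risk is at most ε above the infimum over ℋ(𝒜, β). Let m(W, d, β; ε, δ) be the least sufficient sample size, maximized over architectures of size at most W and depth at most d.

We use three known results.

**(F1)** (Goldberg and Jerrum, 1995.) Suppose a family of sets has W real parameters, and membership of each point is decided by one polynomial inequality of degree at most D in the parameters. Then the family has VC dimension O(W log(2D)).

**(F2)** (Li et al., 2001.) For a permissible class of [0,1]-valued functions of pseudo dimension P ≥ 1, a sample of size O((P + log(1/δ))/ε²) suffices to make all empirical means ε-accurate with probability at least 1 − δ.

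**(F3)** (Anthony and Bartlett, 1999, Theorem 5.2.) For ε, δ < 1/64, agnostically learning the class of all binary functions on V points requires Ω((V + log(1/δ))/ε²) examples.

Our classes are continuously parametrized by finitely many real numbers, so they are permissible. Our loss is monotone, so a class and its loss class have the same pseudo dimension (Haussler, 1992, Lemma 5).

## 3. AN UPPER BOUND BY RATIONAL APPROXIMATION

**LEMMA 1.** *For every integer T ≥ 1 there is a rational function R: ℝ → [0,1] of degree O(T⁴), with everywhere positive denominator, such that |R(z) − σ(z)| ≤ 4·2^{−T} whenever |z| ≤ 2^T.*

The proof is in Section 7.1.

**THEOREM 1.** *Let 𝒜 have size W ≥ 2 and depth d, and let β ≥ 2 and 0 < ε < 1. There is a class ℋ′ of [0,1]-valued functions, of pseudo dimension*

O(Wd log(W log(β/ε))),

*such that every function in ℋ(𝒜, β) is uniformly within ε of a function in ℋ′.*

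*Proof.* Let T = ⌈d log(1 + βW) + log(4/ε)⌉. Obtain ℋ′ by replacing σ with the function R of Lemma 1 in every unit.

Give the two nets the same weights, of magnitude at most β. In both nets all activations lie in [0,1], so every affine combination has magnitude at most βW ≤ 2^T. Let e_j be the largest discrepancy between corresponding units of depth at most j. Since σ is 1-Lipschitz,

e_0 = 0, e_j ≤ 4·2^{−T} + βW e_{j−1}.

Hence e_d ≤ 4·2^{−T}(1 + βW)^d ≤ ε.

Now fix an input. Each activation of the modified net is a ratio of polynomials in the weights, with positive denominator. Let D_j bound their degrees up to depth j, with D_0 = 1. Putting the incoming activations over a common denominator gives

D_j ≤ (deg R)(W D_{j−1} + 1).

So D_d ≤ (2W deg R)^d. A comparison of the output with a fixed number is therefore one polynomial inequality of at most this degree. By (F1), the pseudo dimension is O(Wd log(WT)). Since d ≤ W, this is the stated bound. ∎

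## 4. A SHORT FORMULA FOR AN OSCILLATING SUM

**THEOREM 2.** *For all large n,*

f_n(u) = Σ_{i=1}^{F} Π_{j=1}^{r} Q_{ij}(u),

*where r ≤ log n and log F = O(n(log log n)²/√log n). Each Q_{ij} is an exponential sum with 2^{O(n/log n)} terms. Its exponents lie in [0, 2^{n+3}], and its coefficients have magnitude at most exp(2^{O(n)}).*

We will write f_n as a sum over labelings of the edges of a graph, and then repeatedly expand this sum. In each resulting term, either the graph falls into two parts or its labels become shorter. The second alternative can occur only a limited number of times.

### 4.1. Diagrams

Let K = 2^t be the largest power of two with K⁴ ≤ n. Thus t = Θ(log n).

**DEFINITION 1.** A *diagram of type* (i, j, m) has vertex set {0,1}^i × {0,1}^j. Vertices that agree in the first factor form a *component*. There is one directed edge for every ordered pair of vertices in the same component, including loops.

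Each edge e has a *load* w_e ∈ ℕ. Its possible labels are the α ∈ ℕ^m with |α| ≤ w_e. Each vertex has a *table*, which assigns an exponential sum to each choice of labels on the edge ends at that vertex.

The *value* of the diagram is the sum, over all labelings of the edges, of the product of the selected table entries. Its *width* is m times the number of edges, and its *load* is Σ_e w_e.

Whenever we enlarge a set of labels, we extend the tables by zero. In particular, parallel edges can be combined by concatenating their labels and adding their loads.

To track coefficients, let ‖A‖ be the sum of the magnitudes of all coefficients in all entries of a table A. The *norm* of a diagram is the product of max(1, ‖A‖) over its tables.

**LEMMA 2.** *The function f_n is the value of a diagram of type (0, t, m) whose width and load both equal some M ∈ [4n, 8n], and whose norm is at most exp(2^{O(n)}). The exponents in the table at vertex p lie in a set E_p of at most 2^{2n/K} nonnegative numbers, and Σ_p max E_p ≤ 2^{n+3}.*

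*Proof.* Let ω = ⌈n/K²⌉ and b = 2^ω. Write each a < 2ⁿ in base b as

a = Σ_{0 ≤ p,q < K} d_{pq} b^{p+Kq}.

The condition a < 2ⁿ restricts each digit separately. Set

h_p(z) = Σ_q d_{pq} z^q, a_p = b^p h_p(b^K), h = Σ_p b^p h_p.

Then a = Σ_p a_p = h(b^K). Lagrange interpolation of h² gives

a² = Σ_{j=0}^{2K−1} λ_j h(j)²,

where the λ_j do not depend on a and have magnitude at most 2^{O(n)}.

Number the vertices 0, …, K − 1. The edge from p to q carries the pair (h_p(q), h_p(q + K)). Each of these integers is below b(2K)^K ≤ 2^{2ω}, since ω ≥ K². We encode the pair by m = 4ω bits and give the edge load m. Thus the width and the load are both M = 4ωK².

The entry at p is zero unless all its labels are binary and its outgoing labels come from an admissible polynomial h_p. That polynomial is then unique. From the incoming pairs (z_q, z′_q), form Z = Σ_q b^q z_q and Z′ = Σ_q b^q z′_q. The entry is

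(−1)^{a_p} exp(8a_p u − 4λ_p Z² − 4λ_{p+K} Z′²).

The labelings with nonzero product correspond bijectively to the integers a < 2ⁿ. For such a labeling, Z = h(p) and Z′ = h(p + K), so the product is the a-th term of (1).

There are at most b^K ≤ 2^{2n/K} values of a_p, and we let E_p consist of the numbers 8a_p. The norm bound holds because Z and Z′ are always at most 2^{O(n)}. ∎

### 4.2. Splitting or Compressing a Diagram

Write C(n, k) for a binomial coefficient. An edge with labels in ℕ^m and load w has C(m + w, w) labels. The next lemma, proved in Section 7.2, says that two edges with unequal loads can be packed into a smaller total load.

**LEMMA 3.** *For integers a, b ≥ 0 and m ≥ 1, let*

w = ⌈a + b − (a − b)²/(16(m + a + b))⌉.

*Then C(m + a, a) C(m + b, b) ≤ (2m + w + 1) C(2m + w, w).*

**LEMMA 4.** *Consider a diagram of type (i, j, m), where j ≥ 1, with at most K² edges, width M and load at most M. Let k be an integer with 1 ≤ k ≤ M. Its value is the sum of the values of*

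*(a) at most (M + 1)^{K²} C(M + 2k, 2k) diagrams of type (i + 1, j − 1, 2m), whose load is no larger, and*

*(b) at most (3M + 1)^{3K²} diagrams of type (i, j − 1, 4m), whose load is smaller by at least k²/(32M) − K².*

*All these diagrams have width M, and their norms exceed the original norm by a factor of at most exp(O(K²M log M)). In (a), each new entry is a linear combination of old entries at the same vertex. In (b), the old vertices are merged in pairs, and each new entry is a linear combination of products of one entry from each member of its pair.*

*Proof.* Write each vertex as (x,0) or (x,1) according to its last coordinate. We call these two sets of vertices the *sheets*. The edges between the sheets come in pairs c, of the form

(x,0) → (y,1) and (x,1) → (y,0).

First fix |α| for the label α of each such edge. This expands the value into at most (M + 1)^{K²} terms. In each term we lower the loads of these edges to the fixed values, and set the tables to zero on labels of other degrees. Let w_c be the total degree of the pair c, and let w = Σ_c w_c ≤ M.

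*The crossing as an operator.* For each pair c, introduce two vectors ξ_c, ζ_c of m variables each. Let 𝒱 be the space of polynomials that are homogeneous of degree w_c in (ξ_c, ζ_c) for every c.

Represent the source labels α_c at (x,0) and γ_c at (x,1) by the monomial Π_c ξ_c^{α_c} ζ_c^{γ_c}. Let the target (y,0) read the exponent of ξ_c, and let (y,1) read the exponent of ζ_c. The requirement that labels agree along the crossing edges is then given by the matrix, in the monomial basis, of the operator S that exchanges every ξ_c with ζ_c. The value of the diagram is linear in this matrix. So any expression of S as a sum gives a corresponding expansion of the value.

Let

H = Σ_c Σ_{s=1}^{m} (ξ_{cs} ∂/∂ζ_{cs} + ζ_{cs} ∂/∂ξ_{cs}).

The space 𝒱 has a second basis, consisting of the polynomials

Π_c (ξ_c + ζ_c)^{μ_c} (ξ_c − ζ_c)^{ν_c}, |μ_c| + |ν_c| = w_c. (2)

Such a polynomial is an eigenvector of H with eigenvalue λ = Σ_c (|μ_c| − |ν_c|). It is also an eigenvector of S, with eigenvalue (−1)^{(w−λ)/2}.

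Let P be the interpolating polynomial, of degree at most k, with P(λ) = (−1)^{(w−λ)/2} for all integers λ ≡ w (mod 2) in [−k, k]. We use the decomposition

S = P(H) + (S − P(H)).

*The first part.* Expand P(H), moving all derivatives to the right. The result is a linear combination of monomials of degree at most 2k in the M symbols ξ_{cs}, ζ_{cs}, ∂/∂ξ_{cs} and ∂/∂ζ_{cs}. There are at most C(M + 2k, 2k) such monomials.

Each monomial is a product of operators that act on a single ξ_c or a single ζ_c. Absorb these operators into the tables at the corresponding sources, and absorb the scalar coefficient into any one table. What remains between sources and targets is the identity. It joins (x,0) to (y,0) and (x,1) to (y,1), so the sheets are now disconnected.

Give each redirected edge the load already fixed at its target, where the table vanishes on all other degrees. The total load does not increase. Combining parallel edges gives the diagrams in (a).

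*The second part.* For a_c + b_c = w_c, let Π_{a_c,b_c} be the projection, in the basis (2), onto the part with |μ_c| = a_c and |ν_c| = b_c. By the choice of P, the operator S − P(H) is a linear combination of at most (M + 1)^{K²} products ⊗_c Π_{a_c,b_c}, each satisfying

|Σ_c (a_c − b_c)| > k. (3)

Each Π_{a_c,b_c} is the composition of two linear maps. The first takes the coordinates indexed by the pairs (μ, ν) with |μ| = a_c and |ν| = b_c. The second expands these coordinates back into monomials. The first map involves only the two source ends of c, and the second only its two target ends.

Merge (x,0) with (x,1) for every x. Absorb the maps, and the scalar coefficient, into the merged tables. The pair c becomes a single edge with at most C(m + a_c, a_c) C(m + b_c, b_c) labels.

Let w′_c be the integer that Lemma 3 gives for a_c and b_c. The labels of this edge can be divided into at most 3M + 1 parts, each of which injects into {α ∈ ℕ^{2m}: |α| ≤ w′_c}. Expand over the choice of one part for each c, relabel, and combine parallel edges. This gives diagrams of the type and number stated in (b).

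By (3) and the Cauchy–Schwarz inequality, the load decreases by at least

Σ_c (a_c − b_c)²/(16(m + w_c)) − K² ≥ k²/(16 Σ_c (m + w_c)) − K² ≥ k²/(32M) − K².

*Norms.* The Lagrange formula shows that the coefficients of P, and its values on [−M, M], have magnitude at most M^{O(M)}. The same bound holds for the coefficients produced by reordering the derivatives. Apart from one such scalar, we applied O(K²) matrices to the tables, each with 2^{O(M)} entries of magnitude at most M^{O(M)}. Merging two tables at most multiplies their norms. This gives the stated bound. ∎

### 4.3. Proof of Theorem 2

Start with the diagram of Lemma 2. Let

k = ⌈16M/√t⌉ and ℓ = ⌈log t⌉.

For large n we have k ≤ M. Apply Lemma 4 repeatedly, stopping a branch once it has taken ℓ steps of kind (a).

A step of kind (b) lowers the load by at least 8M/t − K². For large n this is at least 4M/t. So a branch takes at most t/4 such steps. Since t/4 + ℓ < t, the requirement j ≥ 1 holds until the branch stops.

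The number F of final diagrams satisfies

F ≤ 2^t (3M + 1)^{3K²t} C(M + 2k, 2k)^ℓ.

Using K² ≤ √n and C(N, s) ≤ (eN/s)^s, we obtain

log F = O(√n log² n + n(log t)²/√t).

This is the required bound.

Each final diagram has r = 2^ℓ components, where t ≤ r < 2t. Its value is the product of the values Q_{ij} of its components. Each component arises from K/r original vertices, and each exponent in its value is a sum of one element from each of their sets E_p. Hence Q_{ij} has at most 2^{2n/r} terms, with exponents in [0, 2^{n+3}].

Finally, the coefficients of Q_{ij} are bounded by the norm of the diagram. After at most t steps, this norm is still at most exp(2^{O(n)}). ∎

## 5. SAMPLE SIZE BOUNDS FOR NETS WITH LARGE WEIGHTS

### 5.1. Computing Parity near the Integers

**LEMMA 5.** *For all large n there is a function ψ of one real variable, computed by two layers of sigmoid units followed by an affine output, such that*

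(−1)^a ψ(u) ≥ 1/4 *whenever a ∈ {0, …, 2ⁿ − 1} and |u − a| ≤ 1/4.*

*The net has 2^{O(n(log log n)²/√log n)} weights and biases, each of magnitude at most exp(2^{O(n)}).*

*Proof.* Completing the square gives

f_n(u) = exp(4u²) Σ_a (−1)^a exp(−4(u − a)²).

So for |u − a| ≤ 1/4,

(−1)^a f_n(u) ≥ e^{−1/4} − 2 Σ_{i ≥ 0} exp(−4(i + 3/4)²) > 1/2.

It therefore suffices to approximate f_n to within 1/4 on I = [−1, 2ⁿ].

Take the formula of Theorem 2. Choose Λ = exp(2^{O(n)}), with Λ ≥ 48, that bounds F, 2^r, the numbers of terms, the magnitudes of all coefficients and exponents, and all values exp(λu) for u ∈ I. Then |Q_{ij}| ≤ Λ³ on I. Set

η = Λ^{−4r−5} and Γ = Λ³η^{−r}.

We have the identity

Π_j (exp(ηQ_{ij}) − 1)/η = η^{−r} Σ_{J ⊆ {1,…,r}} (−1)^{r−|J|} exp(η Σ_{j ∈ J} Q_{ij}). (4)

Each factor on the left is within ηΛ⁶ of Q_{ij} and has magnitude at most Λ⁴. Hence the sum of (4) over i is within FrηΛ^{4r+2} ≤ 1/Λ of f_n.

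Now replace each exponential e^z, both inside the Q_{ij} and on the right of (4), by

Γσ(z − ln Γ) = e^z/(1 + e^z/Γ).

This differs from e^z by at most e^{2z}/Γ. The terms with J empty are constants, and we put them into the output bias.

The inner replacements change each Q_{ij} by at most Λ⁴/Γ, and leave its magnitude at most Λ³. The outer arguments therefore stay in [−1,1], and they move by at most 1/Γ. Each outer exponential changes by at most (e² + e)/Γ < 11/Γ.

The total error is at most

1/Λ + 11F2^r η^{−r}/Γ ≤ 12/Λ ≤ 1/4.

If each Q_{ij} has at most q terms, the net has O(F2^r rq) weights and biases. Their magnitudes are at most Γ² = exp(2^{O(n)}). ∎

### 5.2. Shattering

**THEOREM 3.** *Fix 0 < τ < 1. Let W be sufficiently large, 4 ≤ d ≤ W^{1−τ} and β ≥ 2^W. There is an architecture 𝒜 of size at most W and depth at most d such that ℋ(𝒜, β) shatters*

Ω(Wd · min{log log β, G(W) log W})

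*points to within 1/β.*

*Proof.* Let

n = ⌊c · min{log log β, G(W) log W}⌋,

where c > 0 is a small constant depending on τ. Since log log β ≥ log W, we have (c/2) log W ≤ n ≤ log² W for large W. Hence (log log n)²/√log n = O(1/G(W)).

Put A = β^{1/4}. If c is small enough, the net ψ of Lemma 5 has size at most W^{τ/2}, its weights and biases have magnitude at most A, and 2ⁿ ≤ A. Set

h = ⌊n/3⌋, L = ⌊d/4⌋, J = hL, N = ⌊W/2⌋.

*Storing the labels.* Let e_1, …, e_N be the unit vectors of ℝ^N. We shatter the NJ points

x_{pj} = 8^{j−J} e_p, 1 ≤ p ≤ N, 1 ≤ j ≤ J.

Given labels b_{pj}, put θ_p = Σ_j b_{pj} 8^{−j}. On input x_{pj}, the number v_0 = θ · x_{pj} has an expansion Σ_{i ≥ 1} c_i 8^{−i} with every c_i ∈ {0,1}, and c_J = b_{pj}. So it suffices to compute c_J from v_0.

Let v_ℓ = Σ_{i ≥ 1} c_{ℓh+i} 8^{−i}, which lies in [0, 1/7]. These numbers satisfy

v_{ℓ+1} = 8^h v_ℓ − Σ_{i=1}^{h} 8^{h−i} c_{ℓh+i}. (5)

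For 1 ≤ i ≤ h, the number 8^i v_ℓ is within 1/7 of an integer in [0, 2ⁿ) whose parity is c_{ℓh+i}.

*The net.* One sigmoid unit computes, up to an affine change of its output, the function

χ(y) = 4A(σ(y/A) − 1/2).

For |y| ≤ 1 we have |χ(y) − y| ≤ A^{−2}. Define

v′_0 = χ(θ · x),

c′_{ℓh+i} = σ(−4Aψ(8^i v′_ℓ)),

v′_{ℓ+1} = χ(8^h v′_ℓ − Σ_{i=1}^{h} 8^{h−i} c′_{ℓh+i}).

There are L stages, numbered ℓ = 0, …, L − 1. In the last stage we compute only c′_J, which is the output.

Affine maps are absorbed into the units that follow them. Each stage then uses one layer for v′_ℓ, two for the copies of ψ, and one for the digits. So the depth is 4L ≤ d. The size is N + O(LhW^{τ/2}), which is at most W for large W. Every weight and bias has magnitude at most 4A³ ≤ β.

*Accuracy.* Let δ_ℓ = (3·8^h)^ℓ A^{−2}. We have log A² ≥ W/2, whereas L log(3·8^h) = O(W^{1−τ} log² W). So δ_L ≤ 1/10 for large W.

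We show by induction that |v′_ℓ − v_ℓ| ≤ δ_ℓ for ℓ < L. This holds for ℓ = 0. If it holds for ℓ, then 8^i v′_ℓ is within 1/7 + 1/10 < 1/4 of the integer described above. Lemma 5 gives

|c′_{ℓh+i} − c_{ℓh+i}| ≤ e^{−A} ≤ A^{−2}.

By (5), the argument of the next χ is within 8^h(δ_ℓ + A^{−2}) ≤ 1/10 of v_{ℓ+1}. In particular, it lies in [−1,1]. The next error is thus at most 8^h(δ_ℓ + A^{−2}) + A^{−2} ≤ δ_{ℓ+1}.

The output is therefore within e^{−A} ≤ 1/β of b_{pj}. The number of shattered points is NJ = Ω(Wdn). ∎

Thresholding the output at 1/2 and letting β grow gives the following.

**COROLLARY 1.** *Fix 0 < τ < 1. For large W and 4 ≤ d ≤ W^{1−τ}, there is a sigmoid architecture of size at most W and depth at most d whose VC dimension, with unrestricted weights, is Ω(Wd G(W) log W).*

### 5.3. The Sample Complexity

**THEOREM 4.** *Fix 0 < τ < 1, and let W be sufficiently large. Suppose that*

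4 ≤ d ≤ W^{1−τ}, log W ≤ log log β ≤ G(W) log W,

*and that 1/β ≤ ε < 1/256 and 0 < δ < 1/64. Then*

m(W, d, β; ε, δ) = Θ((Wd log log β + log(1/δ))/ε²).

*The upper bound is attained by any method that minimizes empirical risk over ℋ(𝒜, β) to within ε/4. The lower bound holds even if the learner may return an arbitrary [0,1]-valued rule.*

*Proof.* For the upper bound, apply Theorem 1 with accuracy ε/8. Since W ≤ log β and ε ≥ 1/β, the class ℋ′ has pseudo dimension O(Wd log log β). By (F2), the stated sample size makes all empirical risks in ℋ′ accurate to within ε/8, with probability at least 1 − δ. All empirical risks in ℋ(𝒜, β) are then accurate to within 3ε/8. So a rule that minimizes empirical risk to within ε/4 has excess risk at most ε.

For the lower bound, take the architecture and the shattered set S of Theorem 3. Here |S| = Ω(Wd log log β). For any distribution on S × {0,1}, the class contains a rule whose risk is within 1/β ≤ ε of the Bayes risk. A successful learner therefore returns a rule h whose risk is within 2ε of the Bayes risk.

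Let h* be a binary Bayes rule. The excess of the risk of h over the Bayes risk is

E[ |2Pr(y = 1 | x) − 1| · |h(x) − h*(x)| ].

Rounding h at 1/2 at most doubles this quantity. We thus obtain a learner for all binary functions on S with accuracy 4ε, and (F3) gives the result. ∎

## 6. CONCLUSION

For standard sigmoid nets, the size of the weights affects the worst-case sample complexity even at depth four. In the range of Theorem 4, its effect is exactly a factor of order log log β.

Several questions are not settled here. We do not know whether the doubly logarithmic growth continues beyond log log β = G(W) log W. By the bound of Karpinski and Macintyre it must eventually stop, but we have not improved that bound, and a polynomial gap remains for unrestricted weights. A smaller formula in Theorem 2 would extend the range of our lower bound. Our construction also uses three hidden layers, so it leaves open whether nets with one or two hidden layers can exceed the order W log W.

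## 7. APPENDIX

### 7.1. Proof of Lemma 1

Let h = 2T + 1, which is odd. Define

P(z) = Σ_{i=0}^{4T} (z/4)^i/i!,

U(z) = P(z) Π_{j=0}^{hT} (1 + 2^{−j}(z/2T)^h)^T,

R(z) = U(z)²/(U(z)² + U(−z)²).

For z ≥ 0 we have U(z) > 0 and |U(−z)| ≤ U(z). So the denominator of R is everywhere positive, and 0 ≤ R ≤ 1. The degree of R is O(T⁴).

Both R and σ satisfy f(−z) = 1 − f(z), so we may assume z ≥ 0. With y_j = 2^{−j}(z/2T)^h, put

ρ = U(−z)/U(z) = (P(−z)/P(z)) Π_j ((1 − y_j)/(1 + y_j))^T.

Every factor has magnitude at most 1. Also R(z) = 1/(1 + ρ²), so |R(z) − σ(z)| ≤ |ρ² − e^{−z}|.

On [−2T, 2T], the polynomial P differs from e^{z/4} by at most Σ_{i > 4T} (e/8)^i ≤ 2^{−T−1}. Since P(z) ≥ 1 for z ≥ 0, it follows that

|P(−z)/P(z) − e^{−z/2}| ≤ 2^{−T} for 0 ≤ z ≤ 2T.

There are three cases.

1. If 0 ≤ z ≤ T, the product over j is at least 1 − 2TΣ_j y_j ≥ 1 − 2^{−T}. So |ρ − e^{−z/2}| ≤ 2·2^{−T}, and |ρ² − e^{−z}| ≤ 4·2^{−T}.
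2. If T ≤ z ≤ 2T, then |ρ| ≤ e^{−T/2} + 2^{−T}. Both ρ² and e^{−z} lie in [0, 4·2^{−T}].
3. If 2T ≤ z ≤ 2^T, some y_j lies in [1,2). So |ρ| ≤ 3^{−T}, and again both numbers lie in [0, 4·2^{−T}]. ∎

### 7.2. Proof of Lemma 3

We may assume a + b > 0. Let φ(x) = (1 + x) ln(1 + x) − x ln x, with φ(0) = 0. The standard entropy bounds for binomial coefficients give

exp(mφ(a/m))/(m + a + 1) ≤ C(m + a, a) ≤ exp(mφ(a/m)). (6)

Put

x = (a + b)/(2m), y = |a − b|/(2m), z = y²/(8(1 + 2x)).

Since φ″(s) = −1/(s(1 + s)), we have φ″ ≤ −1/(2x(1 + 2x)) on (0, 2x]. Therefore

(φ(a/m) + φ(b/m))/2 ≤ φ(x) − y²/(4x(1 + 2x)) = φ(x) − 2z/x.

Next, z ≤ x/16 and φ′(s) ≤ 1/s. Hence φ(x) − φ(x − z) ≤ z/(x − z) ≤ 2z/x. Combining these inequalities,

mφ(a/m) + mφ(b/m) ≤ 2mφ(x − z).

The integer w in the lemma equals ⌈2m(x − z)⌉, and φ is increasing. Apply the upper bound in (6) to a and to b, and the lower bound with (2m, w) in place of (m, a). This proves the lemma. ∎
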